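# On the denominators of the linear relaxation of the *p*-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona proved that the linear relaxation of the $p$-median problem has half-integral extreme points on $Y$-free graphs. We determine all classes of directed graphs on which these extreme points, for all $p$, have a common denominator. They are the classes that exclude large members of three families: combs, fans and chains of triangles. Equivalently, a certain weight that counts the surplus $Y$'s along a path must be bounded. For any other class, every positive integer divides the common denominator of some member. We bound the common denominator of a graph by a doubly exponential function of a similar weight defined on trees, and show that doubly exponential growth occurs. We also describe the largest class that contains the $Y$-free graphs, is closed under disjoint union, and has half-integral extreme points.

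## 1. Introduction

Let $G=(V,E)$ be a directed graph without loops or parallel arcs; two opposite arcs are allowed. In the *$p$-median problem* one opens $p$ nodes and sends every other node to an open out-neighbor, at minimum cost. The usual linear relaxation is the polytope $P_p(G)$ defined by

$$\sum_{v:(u,v)\in E}x(u,v)=1-y(u)\qquad\forall u\in V,\tag{1}$$
$$\sum_{v\in V}y(v)=p,\tag{2}$$
$$x(u,v)\le y(v)\qquad\forall (u,v)\in E,\tag{3}$$
$$x\ge0,\qquad 0\le y\le1.\tag{4}$$

Let $\operatorname{den}(G)$ be the least positive integer $D$ such that, for every integer $p$, all extreme points of $P_p(G)$ are $1/D$-integral.

A graph is *$Y$-free* if it has no two opposite arcs, and no node with two incoming arcs and an outgoing arc. On the way to describing the $p$-median polytope of these graphs, Baïou and Barahona [2, Theorem 13] showed that $\operatorname{den}(G)\le2$.

In this paper we ask how many $Y$'s can be allowed, and in what positions, before the denominators become unbounded. It turns out that what matters is how many $Y$'s of a certain kind lie on one path. We prove that $\operatorname{den}$ is bounded on a class of graphs if and only if a path weight $\lambda$, defined below, is bounded on it. We also give the three obstructions, and show that an unbounded class produces every positive integer as a divisor (Theorem 13). So no class has, for instance, unbounded denominators that are all powers of two.

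The work that followed [2] concerns integrality. Stauffer [12] derived the description in [2] from matching theory. Baïou and Barahona treated restricted $Y$-graphs [3], characterized the graphs for which $P_p(G)$ is integral for all $p$ [4], and characterized the oriented graphs for which the odd directed cycle inequalities suffice [5]. Our heavy nodes are modeled on the enlarged copies of $Y$ forbidden in [4, 5]. For a prize-collecting version, the graphs on which (2) creates no fractional extreme point of the facility location polytope were found in [6]. The fractional extreme points of the uncapacitated location relaxation were studied in [8]. We are not aware of an earlier characterization of bounded denominators for $P_p(G)$.

For general matrices, and with all integer right-hand sides allowed, denominators are governed by circuits [1, 9]. Our upper bound uses this point of view and extends the familiar argument for matrices with two nonzeros per column. For the converse we must produce feasible extreme points for one right-hand side, so large circuits are not enough. Bounds in terms of treedepth were given in [7]. The arrowhead and bidiagonal examples of that paper are the algebraic patterns behind our combs and chains. Treedepth is already unbounded on $Y$-free graphs. Bounded denominators have also been studied for multiflows, see [11] for instance.

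We close this section with the definitions used throughout. We write $y(S)=\sum_{v\in S}y(v)$. An arc is *saturated* if (3) holds for it as an equation. A *sink* is a node with no outgoing arc. Let $G^\circ$ be the simple undirected graph underlying $G$, with the sinks deleted.

Let $v$ be a non-sink, with in-degree $d^-(v)$. Put $\varepsilon(v)=1$ if some out-neighbor of $v$ is neither a sink nor an in-neighbor of $v$, and $\varepsilon(v)=0$ otherwise. The *weight* of $v$ is
$$\omega(v)=\max\{0,\ d^-(v)+\varepsilon(v)-2\}.$$
The node is *heavy* if $\omega(v)>0$, and *light* otherwise. Thus $v$ is heavy when it has at least three neighbors in $G^\circ$, at least two of which are in-neighbors.

A path of $G^\circ$ *enters* one of its nodes $v$ if a neighbor of $v$ on the path is an in-neighbor of $v$. Let $\lambda(G)$ be the largest total weight of the nodes entered by a path. A $Y$-free graph has $\lambda(G)=0$.

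Section 2 introduces the three obstructions. Section 3 bounds $\operatorname{den}(G)$ in terms of a tree weight $\tau(G)$. In Section 4 we show that an obstruction appears when $\tau(G)$ or $\lambda(G)$ is large. Section 5 contains the characterization, and Section 6 treats half-integrality.

## 2. Combs, fans and chains

Consider a nonempty sequence $\Pi$ of distinct nodes, with a chosen arc of $G$, in either direction, between each two consecutive nodes. A node of $\Pi$ is a *fork* if it is the tail of two chosen arcs, and a *dead end* if it is the tail of none. Forks are interior nodes, and no two are consecutive.

We call $\Pi$ a *spine* if every dead end $v$ is given an out-neighbor $s(v)$, its *successor*, that is either outside $\Pi$, or a neighbor of $v$ on $\Pi$ that is not a fork. The non-forks are colored black and white alternately along $\Pi$. Either coloring, and either direction of $\Pi$, may be used.

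A subpath whose ends are not forks is again a spine, with the same colors. An end that loses its outgoing arc takes the head of that arc as its successor.

A node $u\notin\Pi$ is *attached* to a non-fork $v\in\Pi$ if $(u,v)\in E$, or if $u=s(v)$ and $u$ has an out-neighbor outside $\Pi$.

- An *$m$-comb* is a spine with $m$ nodes, each attached to some black node.
- An *$m$-fan* is a spine with a node $u\notin\Pi$ that is not a successor and has arcs to $m$ black nodes.
- An *$m$-chain* is a spine with black dead ends $v_0,\dots,v_{m-1}$, in this order, such that for each $i$ the following hold. The node after $v_i$ is a fork $f_i$. The node $u_i=s(v_i)$ is outside $\Pi$ and is the successor of no other dead end. Finally $(u_i,f_i)\in E$, so that $v_i,u_i,f_i$ form a directed triangle.

For example, adding a new in-neighbor to every second non-sink of a directed path gives a comb, and identifying the new nodes gives a fan. A non-sink of in-degree $m$ gives an $m$-comb whose spine is a single node.

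For $0<t<1$, the *standard point* of a spine is defined as follows. We set $y=t$ on black nodes, $y=1-t$ on white nodes, $y=0$ on forks and $y=1$ outside $\Pi$. The chosen arcs are saturated, $x(v,s(v))=1-y(v)$ for each dead end $v$, and $x=0$ elsewhere.

Consecutive non-forks have values adding up to 1, so this point satisfies (1), (3) and (4). Those of these constraints that are tight determine the point up to the parameter $t$.

**Lemma 1.** *If $G$ contains an $m$-comb or an $m$-fan, then every integer $q$ with $2\le q\le m-1$ divides $\operatorname{den}(G)$.*

*Proof.* Consider first a comb. Let $\beta\in\{-1,0,1\}$ be the number of black nodes minus the number of white nodes. Choose $q+\beta$ of the attached nodes, and modify the standard point with $t\le1/2$.

For each chosen node $u$, attached to a black node $v$, set $y(u)=1-t$ and $x(u,z)=t$. Here $z=v$ if $(u,v)\in E$, and otherwise $z$ is an out-neighbor of $u$ outside $\Pi$. Since $y(z)\ge t$, and a dead end sends at most $1-t$ to its successor, (3) still holds. One of the arcs $(u,v)$, $(v,u)$ is saturated and carries the whole outflow of its tail, which forces $y(u)=1-y(v)$. So $t$ is still the only free parameter. Now $y(V)$ is an integer minus $qt$. For $t=1/q$ we obtain an extreme point of $P_p(G)$, with $p=y(V)$.

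For a fan, take the subpath from the first black out-neighbor of $u$ to the first white node after the $q$-th one. It has as many black nodes as white nodes, and $u$ is not a successor. Modify its standard point by setting $y(u)=0$ and saturating the $q$ arcs from $u$ to its black nodes. Equation (1) at $u$ forces $t=1/q$, and $y(V)$ is an integer. This is again an extreme point. □

**Lemma 2.** *If $G$ contains an $m$-chain and $2\le j\le m-3$, then $2^j-1$ and $2^{j+1}$ divide $\operatorname{den}(G)$.*

*Proof.* Let $a_i$ be the node after $f_i$; it is white. Take the subpath that starts at $v_1$ or at $a_0$, and ends at $a_j$. Put $t_i=2^{i-1}t$. Define $y$ as in the standard point of this subpath, but with $t_i$ in place of $t$ strictly between $f_{i-1}$ and $f_i$. For $1\le i\le j$ set
$$y(f_i)=t_i,\qquad y(u_i)=1-t_i,\qquad x(u_i,f_i)=t_i.$$
As before, the chosen arcs of the subpath are saturated, and each dead end $v$ sends $1-y(v)$ to its successor. Finally, give the value $1/2$ to the nodes and arcs of the triangle $v_{j+2},u_{j+2},f_{j+2}$. This triangle contains no node or successor of the subpath.

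Equation (1) at $f_i$ reads $t_i+t_i+(1-t_{i+1})=1$. So (1), (3) and (4) hold when $0<2^jt<1$. The arcs $(v_i,u_i)$ and $(u_i,f_i)$ are saturated, which forces $y(f_i)=y(v_i)$. The last triangle is forced to have the value $1/2$. Hence $t$ is the only free parameter.

The nodes $v_i,u_i,f_i,a_i$ contribute $2-t_i$ to $y(V)$. The non-forks strictly between $a_i$ and $v_{i+1}$ come in pairs that contribute 1. Up to an integer constant, $y(V)$ is therefore
$$\tfrac12-(2^j-1)t\qquad\text{or}\qquad\tfrac12-2^jt,$$
according as the subpath starts at $v_1$ or at $a_0$. We obtain extreme points with $t=1/(2^{j+1}-2)$ and with $t=1/2^{j+1}$. In both cases $2^jt<1$. □

## 3. The extreme points of $P_p(G)$, when $G$ is any directed graph

Let $B(G)$ be the bipartite graph with two vertices $v^+,v^-$ for each non-sink $v$, where $u^+v^-$ is an edge if $u=v$ or $(u,v)\in E$. A subtree of $B(G)$ is *admissible* if every vertex $u^+$ has degree at most two in it. Its weight is the sum of $\omega(v)$ over its vertices $v^-$. Let $\tau=\tau(G)$ be the largest weight of an admissible tree. Notice that $\tau=0$ exactly when there is no heavy node.

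Fix an extreme point $(x,y)$ of $P_p(G)$, and let $F=\{v:0<y(v)<1\}$. This set contains no sink. Call an arc $(u,v)$ *loose* if $0<x(u,v)<y(v)$. For a node $u$ with no loose outgoing arc, let
$$S_u=F\cap\big(\{u\}\cup\{v:(u,v)\text{ is saturated}\}\big).$$
If $S_u\neq\emptyset$, then (1) gives $y(S_u)=1$, and so $|S_u|\ge2$.

Let $A$ be a matrix whose rows form a maximal linearly independent set of incidence vectors of the sets $S_u$. Its rows and columns are indexed by nodes, and its nonzero entries are edges of $B(G)$. Column $v$ has $c(v)\le d^-(v)+1$ ones.

**Lemma 3.** *If $y$ is $1/D$-integral, then so is $x$. There is no nonzero $d\in\mathbb R^F$ with $Ad=0$ and $d(F)=0$.*

*Proof.* No node has two loose outgoing arcs, since we could shift a small amount between them in both directions. So each $x(u,v)$ is $0$, or $y(v)$, or is determined from such values by (1). This proves the first statement.

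Suppose that $d$ exists. Change $y$ by a small positive or negative multiple of $d$. Keep the zero arcs at zero and the other saturated arcs saturated, and let the loose arcs restore (1). Both resulting vectors are in $P_p(G)$, a contradiction. □

Call a node $v\in F$ *special* if it is light and $c(v)\ge3$. The next lemma shows that such nodes come from opposite arcs.

**Lemma 4.** *A special node $v$ has exactly two neighbors $a,b$ in $G^\circ$. The ones of column $v$ are in the rows $a,v,b$, and $S_v=\{a,v,b\}$.*

*Proof.* We must have $d^-(v)=2$ and $\varepsilon(v)=0$. If $a,b$ are the in-neighbors, this gives the first two statements, and $v\in S_v\subseteq\{a,v,b\}$. Suppose that $S_v=\{a,v\}$. Then $a\in F$, so $S_a\supseteq S_v$. Since $y(S_a)=y(S_v)=1$, the rows $a$ and $v$ are equal, a contradiction. The case $S_v=\{b,v\}$ is symmetric. □

The special nodes therefore induce disjoint paths and cycles in $G^\circ$. Such a cycle $Z$ is *bidirected*, that is, both arcs are present between consecutive nodes. Its rows and columns form a diagonal block of $A$, which is nonsingular because the rows are independent. Hence $y=1/3$ on $Z$. Also $3\nmid|Z|$, since otherwise $(1,-1,0,1,-1,0,\dots)$ is in the kernel of the block.

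We delete these blocks from $A$ and their nodes from $F$. Lemma 3 remains true. Now $y(F)$ is a multiple of $1/3$, and it is an integer if nothing was deleted.

In each path of special nodes, choose every third node as a *pivot*, starting with the first or the second, so that each of the other nodes is adjacent to exactly one pivot. For a non-pivot $j\in F$, let $k(j)$ be the number of adjacent pivots. If $k(j)\ge1$, then column $j$ has ones in row $j$ and in these $k(j)$ pivot rows. In particular, a light node with $k(j)\ge2$ would be special, contrary to the choice of pivots. So $k(j)\le1$ for light nodes.

Subtract each pivot row from the rows of its two neighbors, and then delete the pivot rows and columns. The resulting matrix $A'$ has full row rank. The system $Ay=\mathbf 1$ becomes $A'y'=b'$ with $b'$ integral, and the pivot values are recovered from $y(v)=1-y(a)-y(b)$.

If $k(j)\ge1$, column $j$ loses its ones in the pivot rows. Its entry in row $j$ becomes $1-k(j)$, and it receives $k(j)$ further terms $-1$. So column $j$ of $A'$ has $\ell_1$-norm at most
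$$\nu(j)=\begin{cases}c(j)&\text{if }k(j)=0,\\ c(j)+k(j)-2&\text{if }k(j)\ge1.\end{cases}$$
For light nodes $\nu(j)\le2$. For heavy nodes $c(j)\le\omega(j)+3$, and so $\nu(j)\le2\omega(j)+3$. In both cases
$$\nu(j)\le2+3\omega(j).\tag{5}$$

We append an identity matrix to $A'$, and put $\nu=1$ and $\omega=0$ for the new columns. A *circuit* is a nonzero kernel vector with minimal support and relatively prime integer entries.

**Lemma 5.** *Let $g'$ be a circuit of $[A'\ I]$ with support $J$, and let $\ell=\sum_{j\in J}\max\{0,2-\nu(j)\}$. Then $\omega(J)\le\tau$, and $|g'(j)|\le2^{3\tau+2-\ell}$ for all $j$.*

*Proof.* Append the same unit columns to $A$, with zeros in the pivot rows. Then $g'$ extends uniquely to a kernel vector $g$ of this matrix. The vector $g$ has minimal support, because a kernel vector is determined by its non-pivot entries.

Suppose that this support has $r+1$ columns, and let $N$ be an $r\times(r+1)$ submatrix of rank $r$ on them. Deleting any column $f$ from $N$ leaves a nonsingular matrix. So the rows can be matched to the other columns through nonzero entries.

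Grow a tree from $f$ as follows. As long as a row outside the tree has a nonzero entry in a column of the tree, add this row and its matched column. At the end, the columns of the tree have all their nonzero entries in the rows of the tree, and outnumber these rows. They are therefore dependent, and so they are all the columns of $N$. Every row has degree two in the tree. Removing the appended columns, which are leaves, gives an admissible tree. Hence $\omega(J)\le\tau$.

Now let $|J|=r'+1$, and take an $r'\times(r'+1)$ submatrix $N'$ of $[A'\ I]$ of rank $r'$ on the columns $J$. Form the bipartite multigraph with $|N'_{ij}|$ edges between row $i$ and column $j$. It is connected, by the minimality of $J$. By (5), its cycle space over $GF(2)$ has dimension at most
$$\sum_{j\in J}\nu(j)-2r'=\sum_{j\in J}(\nu(j)-2)+2\le3\tau+2-\ell.$$
By Cramer's rule, $|g'(j)|$ is at most the absolute value of the minor obtained by deleting column $j$. This is at most the number of perfect matchings of the multigraph without $j$. Any two of these matchings differ by an element of the cycle space, and the bound follows. □

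**Theorem 6.** *Let $G$ be a directed graph, $\tau=\tau(G)$, and $L=\operatorname{lcm}(1,2,\dots,2\cdot8^\tau)$. Every extreme point of $P_p(G)$ is $1/(3hL)$-integral for some integer $h$ with $1\le h\le(4\tau+1)8^\tau$. The factor $3$ can be omitted if $G$ has no bidirected cycle whose length is not divisible by $3$. In particular,*
$$\operatorname{den}(G)\le2^{2^{O(\tau+1)}}.$$

*Proof.* Let $M$ be a nonsingular square submatrix of $A'$ that uses all its rows. For a unit vector $e$, the kernel of $[M\ e]$ is spanned by a circuit whose support contains $e$. This circuit has $\ell\ge1$, so its entry at $e$ has absolute value at most $2\cdot8^\tau$. Hence $M^{-1}e$ is $1/L$-integral. It follows that $Ay=\mathbf 1$ has a $1/L$-integral solution $y_0$.

By Lemma 3, the kernel of $A$ has dimension at most one. If it is trivial, then $y=y_0$ on $F$. Otherwise it is spanned by the integral extension $g$ of a circuit $g'$ of $A'$, and $g(F)\ne0$. Write $y=y_0+\alpha g$ on $F$. Then $\alpha g(F)=y(F)-y_0(F)$ is a multiple of $1/(3L)$, and of $1/L$ if no block was deleted. So it is enough to bound $h=|g(F)|$.

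Both the sum of all rows of $A$ and the sum of the pivot rows are orthogonal to $g$. Subtract the first of these relations from $2g(F)$ and add the second. The pivot terms cancel, and we obtain
$$2g(F)=\sum_{j\in J}\big(2-c(j)+k(j)\big)\,g(j).$$
For a light node the coefficient equals $2-\nu(j)\ge0$. For a heavy node its absolute value is at most $2\omega(j)$. Lemma 5 gives
$$h\le(2\tau+\ell)\,2^{3\tau+1-\ell}\le(4\tau+1)8^\tau,$$
where we used $\ell\,2^{1-\ell}\le1$.

Thus $\operatorname{den}(G)$ divides $3L\cdot\operatorname{lcm}(1,\dots,(4\tau+1)8^\tau)$. The last statement follows from Chebyshev's estimate $\operatorname{lcm}(1,\dots,n)=2^{\Theta(n)}$. □

The double exponential cannot be avoided.

**Proposition 7.** *For every $n\ge2$ there is an acyclic graph $G$ with $\tau(G)\le2n$ and $\operatorname{den}(G)\ge2^{\Omega(2^n)}$.*

*Proof.* Let $q$ be odd, with $3\le q<2^n$, and let $r=\lfloor\log_2q\rfloor$. Take nodes $a_i,b_i,\bar a_i$ for $0\le i\le r$, each with an arc to a sink. For each of the sets
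$$\{a_i,\bar a_i\},\ \{b_i,\bar a_i\}\ \ (0\le i\le r),\qquad\{a_i,b_i,\bar a_{i+1}\}\ \ (0\le i<r),$$
$$\{a_i:\text{the }i\text{-th binary digit of }q\text{ is }1\},$$
add a node with arcs to the members of that set. Give these added nodes the value $y=0$ and saturate their arcs. Equations (1) then have the unique solution
$$y(a_i)=y(b_i)=1-y(\bar a_i)=2^i/q,$$
which is feasible. Only the $a_i$ and $\bar a_i$ can be heavy, with weight one. So this graph has total weight at most $2n$.

Let $G$ be the disjoint union of these graphs, over all $q$, and of one isolated arc. As in [2, Lemma 18], choose $y$ at the tail of this arc so that $y(V)$ is an integer. This gives an extreme point, so every odd number below $2^n$ divides $\operatorname{den}(G)$. Chebyshev's estimate finishes the proof. □

## 4. Paths that enter many heavy nodes

The main difficulty in finding a spine is that the out-neighbors of a dead end may all lie on the path. To deal with such chords we use a theorem of Galvin, Rival and Sands.

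**Theorem 8** ([10]). *For all $k$ and $r$ there is an $n$ such that every undirected graph with a path on $n$ vertices has either a subgraph $K_{r,r}$ or an induced path on $k$ vertices.*

**Lemma 9.** *For all $d\ge2$ and $k$ there is an $n$ with the following property. Let $H$ be an undirected graph, $T$ a connected spanning subgraph, and $X$ a set of at least $n$ vertices. Suppose that*

- *in $T$, the vertices of $X$ have degree at most $d$, and the others have degree at most two;*
- *every edge of $H$ that is not in $T$ meets $X$;*
- *the edges that meet $X$ can be assigned to ends in $X$, so that each vertex receives at most $d$ of them.*

*Then $H$ has an induced path containing at least $k$ vertices of $X$.*

*Proof.* Contract each component of $T-X$ to a vertex, and call the resulting simple graph $H^*$. Every edge of $H^*$ meets $X$, and any $r$ vertices span at most $dr$ edges. So $H^*$ has no subgraph $K_{2d+1,2d+1}$.

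Each component of $T-X$ is a path that is left by at most two edges of $T$. The image of $T$ is therefore connected, with maximum degree at most $d$. For large $n$ it contains a path long enough to apply Theorem 8. We obtain an induced path of $H^*$ on $2k$ vertices, and at least $k$ of them are in $X$.

Undo the contractions on this path. In the subgraph of $H$ induced by the resulting vertices, take a shortest path between the first and the last vertex of $X$. It is induced and passes through all the intermediate vertices of $X$. □

**Lemma 10.** *The number $\tau(G)$ is bounded by a function of $\lambda(G)$.*

*Proof.* Let $\lambda=\lambda(G)$. Paths with one edge show that every non-sink has weight at most $\lambda$ and in-degree at most $\lambda+2$. Take an admissible tree $T_0$ of weight $\tau>0$, and let $X$ be the set of heavy nodes $v$ with $v^-\in T_0$. It is enough to bound $|X|$. After pruning, we may assume that every leaf is a vertex $v^-$ with $v\in X$.

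Call $v\in X$ *split* if $v^+$ has two neighbors $a^-,b^-$ in $T_0$, where $a$ and $b$ are different from $v$ and are not in-neighbors of $v$. For every node $v$ that is not split, identify $v^+$ with $v^-$ if both are present. Delete loops and repeated edges, and call the result $T$. Let $H$ be obtained from $T$ by adding the edge $v^+v^-$ for each split node $v$. We regard $v\in X$ as the vertex containing $v^-$. It has degree at most $\lambda+4$ in $H$.

Every other vertex has degree at most two in $T$. This is clear for a vertex that consists of $v^+$ alone. Otherwise it comes from a light node $v$ such that $v^-$ is not a leaf of $T_0$.

- If $d^-(v)\le1$, then $T_0$ contains $v^+v^-$, and each of $v^+,v^-$ has at most one other edge.
- If $d^-(v)=2$, then $v$ has only two neighbors in $G^\circ$. It cannot be adjacent to both copies of a split node $a$. Indeed, adjacency to $a^-$ makes $v$ an in-neighbor of $a$, and adjacency to $a^+$ excludes this.

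If $|X|$ is large, Lemma 9 gives an induced path of $H$ with at least $\lambda+3$ vertices of $X$. If it contains both copies of a split node, they are consecutive. So it projects to a path of $G^\circ$. At a vertex $v\in X$, all edges of $H$ but at most one lead to copies of in-neighbors of $v$. The projected path therefore enters at least $\lambda+1$ heavy nodes, a contradiction. □

**Lemma 11.** *For all $\Delta\ge1$ and $k$ there is an $n$ with the following property. Suppose that every non-sink has in-degree at most $\Delta$, and that some path of $G^\circ$ enters at least $n$ heavy nodes. Then there is a spine $\Pi$ with $k$ nodes $v$, each of which satisfies one of the following.*

(a) *$v$ is not a fork, and it has an in-neighbor outside $\Pi$.*

(b) *$v$ is a dead end, and $s(v)$ is a non-sink outside $\Pi$.*

*Proof.* Let $\Pi_0$ be the given path, and $X$ the set of heavy nodes that it enters. Shorten $\Pi_0$ so that both ends are in $X$. Each $v\in X$ has at most one neighbor on $\Pi_0$ that is not an in-neighbor. We choose an out-neighbor $s(v)$ for every node $v$ of $\Pi_0$.

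- If $v\in X$ and $\varepsilon(v)=1$, choose one that is neither a sink nor an in-neighbor. Take a neighbor on $\Pi_0$ if it has this property.
- If $v\in X$ and $\varepsilon(v)=0$, choose any.
- If $v\notin X$, choose a neighbor on $\Pi_0$ or a sink. This is possible: if neither neighbor on $\Pi_0$ is an out-neighbor, then $\Pi_0$ enters $v$, so $v$ is light and all its out-neighbors are sinks.

Form $H$ from $\Pi_0$ by joining each $v\in X$ to those of its in-neighbors that lie on $\Pi_0$, and to $s(v)$ if it lies on $\Pi_0$. These joins account for every edge of $H$ that meets $X$. Lemma 9, with $T=\Pi_0$ and $d=\Delta+1$, gives an induced path $\Pi$ with as many nodes of $X$ as we wish.

For each $v\in\Pi$, the node $s(v)$ is either outside $\Pi$ or next to $v$ on $\Pi$. For $v\in X\cap\Pi$, the same holds for every in-neighbor of $v$.

Let $v\in X$ be interior to $\Pi$, and let $u\neq s(v)$ be one of its neighbors on $\Pi$. By the definition of $H$, either $u$ is an in-neighbor of $v$, or $u\in X$ and $v$ is an in-neighbor of $u$. So $\Pi$ enters $v$ or a neighbor of $v$ in $X$. For large $n$ we can therefore choose a set $S\subseteq X$ of $k$ interior nodes entered by $\Pi$, no two of them consecutive.

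We now choose the arcs of $\Pi$. At a node of $S$ take the incoming arcs whenever they exist, and elsewhere choose arbitrarily. As long as some dead end $v$ has a fork as $s(v)$, replace the arc $(s(v),v)$ by $(v,s(v))$. This removes a fork and creates no fork or dead end. So we end with a spine, in which no node of $S$ is a fork.

Let $v\in S$. If $v$ has an in-neighbor other than its two neighbors on $\Pi$, then (a) holds. Otherwise, since $v$ is heavy, both neighbors are in-neighbors and $\varepsilon(v)=1$. Then $s(v)$ is a non-sink outside $\Pi$. The node $v$ was a dead end before the replacements, and none of them involves $v$. So (b) holds. □

**Proposition 12.** *If $G$ contains no $m$-comb, no $m$-fan and no $m$-chain, then $\lambda(G)$ is bounded by a function of $m$.*

*Proof.* The absence of $m$-combs has two consequences. Every non-sink has in-degree less than $m$. And, since there are only two colors,
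$$\text{fewer than }2m\text{ nodes are attached to any spine.}\tag{6}$$
In particular, all weights are less than $m$. By Lemma 11, it is enough to bound the number $K$ of nodes of each type on a spine $\Pi$.

**Case 1.** *There are $K$ nodes of type (a).*

By (6), some node $u\notin\Pi$ has arcs to at least $K/(4m)$ non-forks of the same color, say black. Fewer than $m$ dead ends have $u$ as their successor. Deleting them cuts $\Pi$ into at most $m$ subpaths. If $K\ge4m(m^2+m)$, one of these contains $m$ black out-neighbors of $u$. The part between the first and the last of them gives an $m$-fan. So $K<4m(m^2+m)$.

**Case 2.** *There are $K$ nodes of type (b).*

These nodes have at least $K/m$ distinct successors. Such a successor is attached to $\Pi$ if it has an out-neighbor that is not a fork. Let $U$ be the set of those whose out-neighbors are all forks. By (6), $|U|\ge K/m-2m$.

For $u\in U$, fix an out-neighbor $f(u)$, and let $W(u)$ be the set of all dead ends with successor $u$. The *span* of $u$ is the smallest subpath of $\Pi$ containing $W(u)\cup\{f(u)\}$.

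**Claim 1.** *Every node $z$ of $\Pi$ lies in the span of fewer than $5m$ nodes of $U$.*

*Proof.* At most one $u$ has $z\in W(u)$, and fewer than $m$ have $f(u)=z$. For any other $u$ whose span contains $z$, the node $z$ separates $f(u)$ from some $v\in W(u)$. Take the maximal subpath of $\Pi-z$ that contains $v$ and whose ends are not forks. It is a spine, and $u$ is attached to it, because $f(u)$ lies outside it. There are at most two such spines, and (6) applies to each. □

The spans are intervals, so by Claim 1 at least $|U|/(5m)$ of them are pairwise disjoint. Fix such a family.

**Claim 2.** *The family has fewer than $6m$ members.*

*Proof.* A span with two nodes consists of a dead end $v$ and the fork $f(u)$, with $W(u)=\{v\}$. Among $4m$ such spans, $m$ agree on the color of $v$ and on the side of $v$ on which $f(u)$ lies. They form an $m$-chain. So there are fewer than $4m$ such spans.

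We reroute $\Pi$ at all the longer spans simultaneously. Let $a,b$ be the ends of the span of $u$, with $a\in W(u)$. Delete the interior of the span, put $u$ in its place, and choose the arc $(a,u)$.

- If $b=f(u)$, choose the arc $(u,b)$. The node $b$ keeps one outgoing arc.
- If $b\in W(u)$, choose the arc $(b,u)$. Then $u$ is a dead end, and we give it the deleted node $f(u)$ as its successor.

No fork is created, and the ends of the rerouted spans are not dead ends. A remaining old dead end does not have an inserted node $u$ as its successor, because $W(u)$ was contained in the span. If its successor was a neighbor on $\Pi$, that node is still a neighbor and is still not a fork. So we have a spine.

Since $a$ was a dead end, its deleted neighbor has an arc to $a$, and is attached to the new spine. These deleted neighbors are distinct for distinct spans. By (6), there are fewer than $2m$ longer spans. □

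Thus $|U|<30m^2$, and $K<30m^3+2m^2$. □

## 5. The classes with bounded denominators

We can now put the pieces together. No closure property is required of the class.

**Theorem 13.** *For any class $\mathcal G$ of directed graphs, the following are equivalent.*

(i) *There is a positive integer $D$ such that all extreme points of $P_p(G)$ are $1/D$-integral, for every $G\in\mathcal G$ and every integer $p$.*

(ii) *$\lambda(G)$ is bounded on $\mathcal G$.*

(iii) *There is an $m$ such that no graph of $\mathcal G$ contains an $m$-comb, an $m$-fan or an $m$-chain.*

*If these conditions fail, then every positive integer divides $\operatorname{den}(G)$ for some $G\in\mathcal G$.*

*Proof.* Proposition 12 shows that (iii) implies (ii). Lemma 10 and Theorem 6 show that (ii) implies (i).

Suppose that (iii) fails. Let $q=2^aq'$ be a positive integer, with $q'$ odd. Choose $j\ge\max\{a,2\}$ such that $q'$ divides $2^j-1$, and let $m=\max\{q+1,j+3\}$. Some $G\in\mathcal G$ contains an $m$-comb, an $m$-fan or an $m$-chain. By Lemmas 1 and 2, $q$ divides $\operatorname{den}(G)$. This proves the last statement, and shows that (i) fails. □

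The passage from (iii) to (ii), and that from $\lambda$ to $\tau$, use Theorem 8. We make no claim that the resulting bounds are close to the best possible.

## 6. Half-integrality

We return to the denominator 2 of [2]. Let $G^+$ be the disjoint union of $G$ and a directed triangle.

**Theorem 14.** *The extreme points of $P_p(G^+)$ are half-integral for every integer $p$ if and only if $G$ has no heavy node and no bidirected cycle whose length is not divisible by $3$.*

*Proof.* If $G$ has these two properties, then so does $G^+$. Theorem 6 applies with $\tau=0$, $L=2$ and $h=1$, and without the factor 3.

Suppose that $v$ is heavy. We make $v$ a one-node black spine with three attached nodes. If $d^-(v)\ge3$, take three in-neighbors and any successor. Otherwise take the two in-neighbors, and a successor that is neither a sink nor an in-neighbor. Use the comb point of Lemma 1 with these three nodes, and give the value $1/2$ to the nodes and arcs of the triangle. Up to an integer constant, $y(V)=1/2-2t$. So $t=1/4$ gives an extreme point.

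Suppose that $Z$ is a bidirected cycle with $3\nmid|Z|$. Give the value $1/3$ to its nodes and arcs. The tight constraints say that any three consecutive values of $y$ add up to 1. Every solution of these equations has period three, so the solution is unique. Set $y=1$ elsewhere, except at one node of the triangle. There we choose $y$ so that $y(V)$ is an integer, and send the remainder along its outgoing arc. This extreme point is not half-integral. □

A directed triangle is $Y$-free, and the two conditions of Theorem 14 are preserved by disjoint unions. This gives the following.

**Corollary 15.** *The graphs with no heavy node and no bidirected cycle of length not divisible by $3$ form the largest class that contains the $Y$-free graphs, is closed under disjoint union, and satisfies $\operatorname{den}(G)\le2$.*
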